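# Empirical Bayes versus Full Bayes for Calibrated Computer Models: Asymptotically Equal Average Coverage and a Sharp Merging Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction with a calibrated computer model is much cheaper when its parameters are estimated by marginal likelihood instead of being integrated out. The price is usually thought to be overconfidence. We compare the pointwise credible intervals of the two approaches for a nonrandom physical process observed in Gaussian noise. We prove that, at all but a vanishing fraction of the design points, one interval covers the process if and only if the other does. The result requires bounded model error, a prior spread over a parameter space of moderate complexity, and three conditions on the fitted smoothing matrices. It requires neither identifiability nor smoothness in the inputs. The three conditions hold for Matérn priors with restricted hyperparameter ranges on space-filling designs, and for random designs the conclusion extends to new inputs.

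Agreement of the posterior distributions themselves demands more. Consider Matérn smoothness $\nu$, $p$ inputs, a compact hyperparameter range, and model error bounded in $C^\beta$ with $\beta>0$. The pointwise posteriors merge in average total variation if $\beta>\nu-p/2$, and they can be asymptotically singular if $\beta<\nu-p/2$. In the latter case the fully Bayesian intervals can be far longer without covering more often.

## 1 Introduction

The framework of Kennedy and O'Hagan (2001) predicts a physical process from field observations and runs of an imperfect computer model. It places Gaussian process (GP) priors on the computer model and on its discrepancy from reality. A fully Bayesian analysis integrates over the calibration parameters, the GP hyperparameters and the noise variance, which can take hours of Monte Carlo sampling. Kejzlar, Son, Bhattacharya and Maiti (2020) studied the empirical Bayes alternative of plugging in estimates. They proved posterior consistency and reported from simulations that little is lost in uncertainty quantification. That finding is the practical case for the method, and consistency does not imply it.

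There are reasons to doubt it. Plug-in intervals omit a component of the posterior variance (Kass and Steffey, 1989; Handcock and Stein, 1993). Moreover, calibration parameters are generally not identifiable (Tuo and Wu, 2016), so their posterior need not concentrate.

Existing theory does not settle the matter. Petrone, Rousseau and Scricciolo (2014) and Rizzelli, Rousseau and Petrone (2024) prove merging in total variation for parametric models. Rousseau and Szabó (2017) show in nonparametric models that the two posteriors contract at the same rate, and they leave strong merging open. Putter and Young (2001) justify plug-in kriging when the truth is drawn from a GP. Szabó, van der Vaart and van Zanten (2015) and Sniekers and van der Vaart (2015) prove coverage for specific prior families, with inflated credible sets and truths satisfying a polished tail condition. The last paper is closest to our question, since it treats pointwise intervals under both approaches.

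We compare the two coverages directly, with no inflation. As in Wahba (1983) and Nychka (1988), coverage is averaged over inputs. The contributions are as follows.

a) For general families of GP priors, the two intervals cover the truth at asymptotically the same design points (Theorem 1). We assume Gaussian noise, bounded model error, a prior mass condition, and regular fitted smoothers. The likelihood may be multimodal, and neither procedure has to be consistent.

b) For Matérn priors with bounded length scales and a variance in a polynomial range, we verify the regularity on space-filling designs. For random designs we extend the result to new inputs (Theorem 2).

c) When the Matérn variance also lies in a compact range, $\nu-p/2$ is the critical Hölder smoothness of the model error for the pointwise posteriors to merge in average total variation (Theorem 3).

Part c) shows that part a) cannot be obtained by proving that the posteriors are close, because they need not be. Our proof applies Stein's identity to *clipped* prediction errors. It shows that at most design points the well-supported parameter values either agree or all miss the truth by a wide margin on the same side.

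Stein's identity was applied to mixtures of estimators by Leung and Barron (2006). Near-maximizers of Gaussian and empirical processes were studied by Caponnetto and Rakhlin (2006) and Belloni, Fang and Shen (2024), and sharply by Ota (2026), who bounds their diameter in the canonical metric. Here the log-likelihood is quadratic in the noise, and the relevant metric is a clipped one.

### 1.1 Outline of this paper

Section 2 describes the model, and Section 3 defines the two intervals. Section 4 states the theorems, their assumptions and the main lemmas. Section 5 treats the two-step algorithm of Kejzlar et al. (2020). All proofs are in the appendices.

## 2 Bayesian model for a calibrated computer model

We observe
$$y_i=\zeta_0(t_i)+\xi_i,\qquad i=1,\dots,n,\qquad \xi\sim N(0,I_n),$$
where $t_i\in\Omega=[0,1]^p$ and $\zeta_0$ is the physical process. Units are chosen so that the true noise variance is one. The analyst need not know it.

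The working model has noise variance $v$ and $\zeta(t)=f(t,\theta)+\delta(t)$. The computer model $f$ and the discrepancy $\delta$ have independent priors $\mathcal{GP}(m_f,k_f)$ and $\mathcal{GP}(m_\delta,k_\delta)$ with hyperparameters $\phi$. The data $d=(y,z)$ include a vector $z$ of model runs, which we treat as nonrandom. The parameter $\lambda=(\theta,\phi,v)$ ranges over a compact set $\Lambda$.

As Kejzlar et al. (2020) observe, conditioning on $z$ leaves a GP prior for $\zeta$, with
$$\mu_\lambda(t)=m_f(t,\theta)+m_\delta(t)+k_z(t)^TK_z^{-1}(z-m_z),$$
$$k_\lambda(t,t')=k_\delta(t,t')+k_f((t,\theta),(t',\theta))-k_z(t)^TK_z^{-1}k_z(t').$$
Here $m_z$ and $K_z$ are the prior mean and covariance of the runs, and $k_z(t)$ is their covariance with $f(t,\theta)$. The proofs do not use these particular forms, so they also cover ordinary GP regression. We assume continuity in $\lambda$, measurability in $t$, and $k_\lambda(t,t)>0$.

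In matrix expressions a function stands for its vector of values at the design points. Let $K_\lambda=(k_\lambda(t_i,t_j))_{ij}$, and put
$$P_\lambda=(K_\lambda+vI)^{-1},\qquad S_\lambda=I-vP_\lambda,\qquad N_\lambda=\operatorname{tr}S_\lambda .$$
Thus $S_\lambda$ is the smoothing matrix and $N_\lambda$ is its effective degrees of freedom. Up to a constant, the log marginal likelihood is
$$\ell(\lambda)=\log p(z\mid\phi)+\tfrac12\log\det P_\lambda-\tfrac12(y-\mu_\lambda)^TP_\lambda(y-\mu_\lambda).$$

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. All objects, including $\zeta_0$, may depend on $n$, so the limits below are uniform over the stated classes. Positive constants $c,C$ depend only on the fixed quantities in the assumptions.

## 3 Credible intervals and parameter estimation

Given $\lambda$ and $d$, the posterior of $\zeta(t)$ is a normal law $\Pi_{\lambda,t}=N(\hat\zeta_\lambda(t),w_\lambda(t)^2)$. At the design points,
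$$\hat\zeta_\lambda=\mu_\lambda+S_\lambda(y-\mu_\lambda),\qquad w_\lambda(t_i)^2=v(S_\lambda)_{ii}.$$

**Empirical Bayes.** Let $\hat\lambda\in\Lambda$ be any estimator with
$$\max_\Lambda\ell-\ell(\hat\lambda)=O_P(\log n),\tag{1}$$
and set $\Pi^{EB}_t=\Pi_{\hat\lambda,t}$. This includes the exact maximizer and allows inexact optimization.

**Full Bayes.** For a prior $\pi$ on $\Lambda$, let $\pi(d\lambda\mid d)\propto e^{\ell(\lambda)}\pi(d\lambda)$, and set $\Pi_t^{FB}=\int\Pi_{\lambda,t}\,\pi(d\lambda\mid d)$.

Fix $\alpha\in(0,1)$, and let $I^{EB}(t)$ and $I^{FB}(t)$ be the equal-tailed intervals of level $1-\alpha$. Define
$$U_\lambda(t)=\Phi\!\left(\frac{\zeta_0(t)-\hat\zeta_\lambda(t)}{w_\lambda(t)}\right),\qquad U^{EB}=U_{\hat\lambda},\qquad U^{FB}=\int U_\lambda\,\pi(d\lambda\mid d).$$
Each interval contains $\zeta_0(t)$ exactly when its $U$-value lies in $[\alpha/2,1-\alpha/2]$.

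## 4 Theoretical analysis and equivalence of coverage

### 4.1 Coverage at the design points

**Theorem 1.** *Let the design be nonrandom, and assume (A1)–(A3) of Section 4.1.1. Then, in probability,*
$$\frac1n\sum_{i=1}^n|U^{EB}(t_i)-U^{FB}(t_i)|\to0$$
*and*
$$\frac1n\#\{i:\ \text{exactly one of } I^{EB}(t_i),\,I^{FB}(t_i)\text{ contains }\zeta_0(t_i)\}\to0 .$$
*In particular, the average frequentist coverages of the two intervals differ by $o(1)$.*

The theorem does not say that either coverage is nominal. It says that, under these assumptions, integrating over the parameters cannot repair poor average coverage of the plug-in intervals.

#### 4.1.1 Assumptions for Theorem 1

Fix $B>1$ and $a>0$.

**(A1)** For all $\lambda\in\Lambda$, $\|\mu_\lambda-\zeta_0\|_\infty\le B$ and $1/B\le v\le B$.

**(A2)** For some $H$ with $\log n\le H\le n^{1/6}$, the set $\Lambda$ has a partition into Borel cells of prior mass at least $e^{-H}$. Within a cell, $\mu_\lambda$, $k_\lambda$ and $v$ vary by at most $n^{-2}$ in supremum norm, and $\log p(z\mid\phi)$ varies by at most one.

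Let $N_-,N_+$ be nonrandom sequences with $H^3/N_-\to0$ and $HN_+/n\to0$. Call $\lambda$ *regular* if

- (R1) $N_-\le N_\lambda\le N_+$;
- (R2) $(S_\lambda)_{ii}\ge N_\lambda/(Bn)$ for every $i$;
- (R3) for every $\tau\in(0,1]$, the eigenvalues of $S_\lambda$ not exceeding $\tau$ sum to at most $B\tau^aN_\lambda$.

**(A3)** With probability tending to one, $\hat\lambda$ is regular. The posterior mass of the regular set tends to one in probability.

Assumption (A2) holds with $H=O(\log n)$ if $\Lambda$ is a fixed box, the prior density is bounded below, and the listed quantities are Lipschitz in $\lambda$ with constants at most a power of $n$. A polynomially fine grid supplies the cells. The same argument allows side lengths and a density bound that are powers of $n$.

Conditions (R1)–(R3) do not involve $\zeta_0$ and can be examined on the fitted models. The first makes the fit nonparametric. The second prevents some intervals from being much shorter than average. The third excludes a posterior variance carried by many tiny eigenvalues, as when $k_\lambda$ has a small white noise component.

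The proof has three ingredients. Write
$$u_\lambda=\frac{\hat\zeta_\lambda-\zeta_0}{v}=b_\lambda+A_\lambda\xi,\qquad b_\lambda=P_\lambda(\mu_\lambda-\zeta_0),\qquad A_\lambda=\frac{S_\lambda}{v}.$$
Direct calculation gives
$$\nabla_\xi\,\ell(\lambda)=u_\lambda-\xi/v,\qquad U_\lambda(t_i)=\Phi\big(-u_{\lambda,i}/\sqrt{(A_\lambda)_{ii}}\big).\tag{2}$$
For a $C^1$ function $\varphi$ with $0\le\varphi'\le1$, define
$$F_\lambda=(\varphi(u_{\lambda,i}))_{i\le n},\qquad \rho(\lambda,\lambda')^2=E\|F_\lambda-F_{\lambda'}\|^2 .$$
Let $\mathcal L\subset\Lambda$ be a nonrandom set of at most $e^H$ points. Given a nonrandom prior with positive weights on $\mathcal L$, let $\langle\cdot\rangle$ denote the average over two independent draws $\lambda,\lambda'$ from the resulting posterior.

**Lemma 1.** *Assume (A1) and $1\le H\le N\le\min(n,R^2)$. Suppose that $N_\lambda\le N$ and $E\|F_\lambda\|^2\le R^2$ on $\mathcal L$. For every such prior,*
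$$E\langle\|P_\lambda-P_{\lambda'}\|_F^2\rangle\le C\sqrt{nH},\qquad E\langle\rho^2\rangle\le C\Big\{R\sqrt H+N(H/n)^{1/4}+N^2/n\Big\}.$$

A bound valid for every prior controls the whole likelihood region $\Lambda_T=\{\lambda:\ell(\lambda)\ge\max_\Lambda\ell-T\}$.

**Lemma 2.** *Let $\rho_*$ be a nonrandom pseudometric on $\mathcal L$ induced by a map into a Hilbert space. Suppose that $E\langle\rho_*^2\rangle\le\Gamma$ for every prior with positive weights. Then, for $T\ge H$ and $x>0$,*
$$P\{\operatorname{diam}_{\rho_*}(\mathcal L\cap\Lambda_T)\ge x\}\le15\,T\Gamma/x^2 .$$

Finally, we clip at the scale of the intervals. Let $\rho_N$ be the pseudometric $\rho$ obtained from $\varphi(x)=\varepsilon\tanh(x/\varepsilon)$ with $\varepsilon=\sqrt{N/n}$. Then $\|F_\lambda\|^2\le N$, however large the prediction error is. Put
$$\Delta(\lambda,\lambda')=\frac1n\sum_i|U_\lambda(t_i)-U_{\lambda'}(t_i)|.$$

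**Lemma 3.** *Assume (A1). Let $\lambda,\lambda'$ be nonrandom sequences of regular points with $N/2<\max(N_\lambda,N_{\lambda'})\le N$. If $\rho_N(\lambda,\lambda')^2=o(N)$, then $E\Delta(\lambda,\lambda')\to0$.*

### 4.2 Matérn priors and new inputs

Let $k_\nu$ be a fixed isotropic Matérn kernel of smoothness $\nu>0$. Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $W^m=W_2^m(\Omega)$ with $m=\nu+p/2$. Write $k\preceq k'$ if $k'-k$ is positive semidefinite.

**(M)** Assumptions (A1) and (A2) hold with $H=O(\log n)$. For some fixed $\epsilon>0$ and all $\lambda$,
$$B^{-1}\varsigma_\lambda k_\nu\preceq k_\lambda\preceq B\varsigma_\lambda k_\nu,\qquad n^{-1+\epsilon}\le\varsigma_\lambda\le n^{2\nu/p-\epsilon}.$$

**(D)** The set $\Omega$ splits into congruent cubes of side $r=n^{-1/p+o(1)}$, each containing between $nr^p/B$ and $Bnr^p$ design points.

**Concrete examples.** Let $k_\delta$ be Matérn-$\nu$ with variance $\varsigma_\lambda$. Let $k_f$ be squared exponential, or Matérn of smoothness at least $\nu$, with variance at most $C\varsigma_\lambda$. Let all length scales lie in a compact subset of $(0,\infty)$. Conditioning on $z$ reduces the covariance of $f$, so comparing spectral densities gives the kernel bounds in (M).

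Regular grids satisfy (D). By Chernoff's bound with $r\asymp(\log^2n/n)^{1/p}$, so do independent draws from a density bounded away from zero and infinity, with probability tending to one.

**Lemma 4.** *Assume (M) and (D). Put $h=(n\varsigma_\lambda)^{-1/(2m)}$, $\varepsilon=(nh^p)^{-1/2}$ and $\gamma=\min(\nu,1)/2$. For large $n$ and all $\lambda,t,t'$,*
$$c\varepsilon\le w_\lambda(t)\le C\varepsilon,\qquad \operatorname{sd}\{\zeta(t)-\zeta(t')\mid d,\lambda\}\le C\varepsilon(\|t-t'\|/h)^\gamma .$$
*Moreover, $N_\lambda\asymp h^{-p}$, and every $\lambda$ is regular for suitable $B,a,N_-,N_+$. Hence Theorem 1 applies.*

**Theorem 2.** *Assume (M). Let $t_1,\dots,t_n,t^*$ be independent draws from a law $Q$ with density bounded away from zero and infinity, independent of $\xi$. Suppose that $\zeta_0$, the runs and the priors do not depend on these draws. Then*
$$P\{\text{exactly one of } I^{EB}(t^*),\,I^{FB}(t^*)\text{ contains }\zeta_0(t^*)\}\to0 .$$

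Neither $\zeta_0$ nor $\mu_\lambda$ is required to be continuous in $t$.

### 4.3 Merging of the posterior distributions

Smoothness does matter if the intervals themselves are to agree. Write $\mathrm{TV}$ for total variation distance, and put
$$V_n=\frac1n\sum_i\mathrm{TV}(\Pi^{EB}_{t_i},\Pi^{FB}_{t_i}).$$
For $\beta>0$, consider the following condition.

**(M$_\beta$)** Condition (M) holds with $\varsigma_\lambda\equiv1$, and the model error $\mu_\lambda-\zeta_0$ is bounded in the Hölder space $C^\beta(\Omega)$, uniformly in $\lambda$ and $n$.

**Theorem 3.** *Let the designs satisfy (D).*

*(i) If (M$_\beta$) holds with $\beta>\nu-p/2$, then $V_n\to0$ in probability. Under the random design of Theorem 2, also $E\,\mathrm{TV}(\Pi^{EB}_{t^*},\Pi^{FB}_{t^*})\to0$.*

*(ii) If $0<\beta<\nu-p/2$, there are models satisfying (M$_\beta$), depending on $n$ and the design, for which $V_n\to1$ in probability. They have one calibration parameter with a uniform prior, and $\hat\lambda$ is the exact maximizer. At a uniformly chosen design point, the ratio of lengths $|I^{FB}|/|I^{EB}|$ tends to infinity in probability.*

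By Lemma 4, Theorem 1 still applies to the models in (ii). Their longer fully Bayesian intervals gain no average coverage in the limit.

## 5 Application to the two-step algorithm

Kejzlar et al. (2020) first estimate the noise variance by
$$\tilde v=\frac1{2(n-1)}\sum_{i<n}(y_{i+1}-y_i)^2,$$
and then maximize the likelihood over $(\theta,\phi)$. We truncate $\tilde v$ to $[1/B,B]$.

**Corollary 1.** *Assume (D) and (M$_\beta$), with $\min(\beta,\nu)\ge m/2$ and $\Lambda=\Upsilon\times[1/B,B]$. Let $\zeta_0$ be uniformly Lipschitz, and let $\sum_i\|t_{i+1}-t_i\|^2=O(\sqrt n)$. Then the two-step estimator satisfies (1). Hence Theorem 1 applies to it, and so do Theorems 2 and 3(i) under their additional hypotheses.*

For $p\le4$, ordering the points along a Hilbert curve gives the required path condition, because that curve is $1/p$-Hölder.

## 6 Conclusion

Under (A1)–(A3), plugging in marginal likelihood estimates costs nothing in asymptotic average coverage, even for rough computer models with unidentifiable parameters. In the Matérn setting of Theorem 3, the stronger claim that it reproduces the pointwise posteriors holds above smoothness $\nu-p/2$ and can fail below it.

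The results concern typical inputs within the design region. They do not cover a specified single input, simultaneous bands or extrapolation. Condition (R1) may fail for squared exponential discrepancy kernels with fixed length scales, whose degrees of freedom grow only polylogarithmically. Non-Gaussian noise, cross-validated estimators and the boundary case $\beta=\nu-p/2$ are not treated.

## Appendix A: Proof of Lemma 1

Throughout the appendices, a prime marks a quantity evaluated at $\lambda'$. We use Gaussian concentration in the following form. For at most $e^{2H}$ functions $g$ of $\xi$, each $L$-Lipschitz,
$$E\max_g|g-Eg|^2\le CL^2H.\tag{3}$$
For nonnegative $g$, the mean may be replaced by $(Eg^2)^{1/2}$, since $\operatorname{Var}g\le L^2$.

For a vector field $G$, write $\mathsf DG=\xi^TG(\xi)-\operatorname{div}G(\xi)$.

**Step 1)** Let $G_\lambda$, $\lambda\in\mathcal L$, be $C^1$ fields with $\|\nabla G_\lambda\|\le B$, $\|\nabla G_\lambda\|_F\le CL$ and $E\|G_\lambda\|^2\le CL^2$, where $L^2\ge H$. We claim that
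$$E\max_{\mathcal L}|\mathsf DG_\lambda|\le CL\sqrt H.\tag{4}$$
For $|\kappa|\le1/(2B)$, the map $x\mapsto x-\kappa G(x)$ is a diffeomorphism of $\mathbb R^n$. Changing variables, as in Ramer (1974), gives
$$E\big[\det(I-\kappa\nabla G)\,e^{\kappa\xi^TG-\kappa^2\|G\|^2/2}\big]=1 .$$
Since $|\operatorname{tr}J^j|\le\|J\|_F^2\|J\|^{j-2}$ for $j\ge2$, the logarithmic series yields
$$\log\det(I-\kappa\nabla G)\ge-\kappa\operatorname{div}G-\kappa^2\|\nabla G\|_F^2 .$$
Hence $E\exp\{\kappa\mathsf DG-\kappa^2(\|G\|^2/2+CL^2)\}\le1$. Sum over $\lambda$ and both signs of $\kappa$, and apply Jensen's inequality. For $\kappa>0$ this gives
$$E\max|\mathsf DG_\lambda|\le(H+\log2)/\kappa+\kappa\big(E\max\|G_\lambda\|^2+CL^2\big).$$
By (3), $E\max\|G_\lambda\|^2\le CL^2$. Taking $\kappa=\sqrt H/(2BL)$ proves (4).

**Step 2)** The posterior weights $q_\lambda$ satisfy $\nabla q_\lambda=q_\lambda(\nabla\ell(\lambda)-\langle\nabla\ell\rangle)$. Stein's identity $E\,\mathsf D(\sum q_\lambda G_\lambda)=0$ therefore gives
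$$E\big\langle(G_\lambda-G_{\lambda'})^T(\nabla\ell(\lambda)-\nabla\ell(\lambda'))\big\rangle=2E\langle\mathsf DG_\lambda\rangle\le CL\sqrt H.\tag{5}$$
All terms grow at most polynomially in $\xi$, so the integration by parts is valid. The bound does not depend on the prior.

**Step 3)** Take $G_\lambda=\nabla\ell(\lambda)=b_\lambda-P_\lambda\xi$ and $L=\sqrt n$. Then (5) gives $E\langle\|G-G'\|^2\rangle\le C\sqrt{nH}$. For a fixed pair, $E\|G-G'\|^2\ge\|P-P'\|_F^2$. Applying (3) to the functions $\|G-G'\|$ proves the first assertion.

Since $\operatorname{tr}P_\lambda=(n-N_\lambda)/v$,
$$|1/v-1/v'|\le\|P-P'\|_F/\sqrt n+BN/n.\tag{6}$$
It follows that $E\langle|1/v-1/v'|\rangle\le C\{(H/n)^{1/4}+N/n\}$.

**Step 4)** Take $G_\lambda=F_\lambda$ and $L=R$. The Jacobian is $A_\lambda$ multiplied on the left by a diagonal matrix with entries in $[0,1]$. So Step 1 applies, and $0\le\operatorname{div}F_\lambda\le BN$.

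Because $\varphi$ is nondecreasing and 1-Lipschitz, $(F-F')^T(u-u')\ge\|F-F'\|^2$. By (2) and $\xi^TF=\mathsf DF+\operatorname{div}F$,
$$\|F-F'\|^2\le(F-F')^T(\nabla\ell(\lambda)-\nabla\ell(\lambda'))+|1/v-1/v'|\big(2\max|\mathsf DF_\lambda|+BN\big).$$
Average this inequality. Use (5) for the first term, (4) and $|1/v-1/v'|\le B$ for the maximum, and Step 3 for the term $BN$. This bounds $E\langle\|F-F'\|^2\rangle$ as required. Finally, (3) gives $E\langle\rho^2\rangle\le2E\langle\|F-F'\|^2\rangle+CH$, and $H\le R\sqrt H$. ∎

## Appendix B: Proof of Lemma 2

We randomize the prior and use Gaussian interpolation of a log-sum-exp, as in Chatterjee (2005). Let $(Z_\lambda)_{\lambda\in\mathcal L}$ be centered Gaussian, independent of $\xi$, with $E(Z_\lambda-Z_{\lambda'})^2=\rho_*(\lambda,\lambda')^2$. Put
$$\psi(\kappa)=E_Z\log\sum_{\lambda\in\mathcal L}e^{\ell(\lambda)+\kappa Z_\lambda}.$$
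Integration by parts in $Z$ gives $d\psi/d\kappa=\frac\kappa2E_Z\langle\rho_*^2\rangle$, where the prior weights are proportional to $e^{\kappa Z_\lambda}$. The hypothesis applies conditionally on $Z$. Thus $\psi(\kappa)-\psi(0)$ is nonnegative and has expectation at most $\kappa^2\Gamma/4$.

Suppose that $\lambda,\lambda'\in\mathcal L\cap\Lambda_T$ are at distance at least $x$. Since $E_Z\max(Z_\lambda,Z_{\lambda'})=\rho_*(\lambda,\lambda')/\sqrt{2\pi}$,
$$\psi(\kappa)\ge\max_\Lambda\ell-T+\kappa x/\sqrt{2\pi},\qquad \psi(0)\le\max_\Lambda\ell+H.$$
For $\kappa=3\sqrt{2\pi}\,T/x$, the difference is at least $T$. Markov's inequality bounds the probability by $(9\pi/2)T\Gamma/x^2$. ∎

## Appendix C: Proof of Lemma 3

**Step 1)** Let $A_i$ denote row $i$ of $A$. For any index set $\mathcal I$ and $\tau\in(0,1]$, we claim that
$$\sum_{i\in\mathcal I}|A_{ii}-A'_{ii}|\le\Big(\frac{2N}\tau\sum_{i\in\mathcal I}\|A_i-A_i'\|^2\Big)^{1/2}+2B^2\tau^aN.\tag{7}$$
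The left side equals $\operatorname{tr}\{D(A-A')\}$, where $D$ is diagonal with entries $\pm1$ on $\mathcal I$ and zero elsewhere. Let $J$ project orthogonally onto the span of the eigenvectors of $S$ and $S'$ with eigenvalues above $\tau$. Its rank is at most $2N/\tau$, so Cauchy–Schwarz bounds $\operatorname{tr}\{D(A-A')J\}$ by the first term. By (R3), $A(I-J)$ and $A'(I-J)$ each have trace norm at most $B^2\tau^aN$. This proves (7).

**Step 2)** Suppose without loss of generality that $N_\lambda>N/2$. Draw $i$ uniformly and independently of $\xi$. With $\varepsilon=\sqrt{N/n}$, put
$$X=u_i/\varepsilon,\quad X'=u_i'/\varepsilon,\quad Y=A_{ii}/\varepsilon^2,\quad Y'=A'_{ii}/\varepsilon^2 .$$
The hypothesis says that $\tanh X-\tanh X'\to0$ in mean square. Also $Y\ge1/(2B^2)$ by (R2), $E(Y+Y')\le2B$, and $E(A_i\xi/\varepsilon)^2\le B^2$. Fix $M>1$, and let
$$\mathcal I=\{i:|b_i|\le M\varepsilon,\ Y+Y'\le M\}.$$

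On $\{i\in\mathcal I\}$ the variable $X$ is tight, so $X-X'\to0$ in probability there. Given $i$, this difference is normal with variance $\|A_i-A_i'\|^2/\varepsilon^2$. A normal variable is at least its standard deviation in absolute value with probability at least $2\Phi(-1)$. Hence this variance tends to zero in probability on $\{i\in\mathcal I\}$.

The variance is also at most $2BM$ there, since $\|A_i\|^2\le BA_{ii}$. Therefore $\sum_{i\in\mathcal I}\|A_i-A_i'\|^2=o(N)$. Letting $n\to\infty$ and then $\tau\to0$ in (7) shows that $Y-Y'\to0$ in probability on $\{i\in\mathcal I\}$. By (2), so does $U_\lambda(t_i)-U_{\lambda'}(t_i)$.

**Step 3)** Outside an event of probability at most $C/M$, we have $Y+Y'\le M$ and $|A_i\xi|\le M\varepsilon/2$. Then $i\notin\mathcal I$ forces $|X|\ge M/2$. Outside a further event of probability $o(1)$, it follows that $X'$ has the same sign and $|X'|\ge M/4$. The two $U$-values then differ by at most $\Phi(-\sqrt M/4)$. Thus
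$$\limsup E\Delta(\lambda,\lambda')\le C/M+\Phi(-\sqrt M/4).$$
Let $M\to\infty$. ∎

## Appendix D: Proof of Theorem 1

**Step 1)** Choose one regular representative from every cell that contains a regular point, and call the resulting set $\mathcal L$. It has at most $e^H$ points.

On the event $\|\xi\|\le2\sqrt n$, whose probability tends to one, any two points in the same cell satisfy
$$\|P-P'\|\le C/n,\quad|\ell(\lambda)-\ell(\lambda')|\le C,\quad\|\hat\zeta-\hat\zeta'\|\le C/\sqrt n,\quad|w(t_i)^2-w'(t_i)^2|\le C/n .$$
These follow from (A1), $\|K-K'\|\le1/n$ and the resolvent identity. We use the standard bound
$$\mathrm{TV}\big(N(x,w^2),N(x',w'^2)\big)\le C\big(|x-x'|/w+|w^2-w'^2|/w^2\big).\tag{8}$$
For regular $\lambda$, $w_\lambda(t_i)^2\ge N_-/(B^2n)$. So replacing $\lambda$ by its representative changes each $\Pi_{\lambda,t_i}$ by at most $C/\sqrt{N_-}$ in total variation. The same bound holds for $U_\lambda(t_i)$.

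Integrating the likelihood over the cell of a maximizer also gives
$$\pi(\Lambda\setminus\Lambda_T\mid d)\le e^{C+H-T}.\tag{9}$$

**Step 2)** Put
$$\omega=\sqrt{H/N_-}+(H/n)^{1/4}\log n+N_+/n .$$
The assumptions imply $H\omega\to0$. Let $\eta_n=(H\omega)^{1/3}$ and $T=H/\eta_n$.

For each power of two $N\in[N_-,2N_+)$, apply Lemmas 1 and 2 to $\{\lambda\in\mathcal L:N_\lambda\le N\}$, with the pseudometric $\rho_N$, $R^2=N$, tolerance $2T$ and $x^2=\eta_nN$. The exceptional probabilities sum to at most $CT\omega/\eta_n=C\eta_n$.

Hence, with probability tending to one, every pair in $\mathcal L\cap\Lambda_{2T}$ satisfies $\rho_N^2\le\eta_nN$, where $N$ is the smallest power of two not below $\max(N_\lambda,N_{\lambda'})$. Lemma 3 holds along every sequence, so $E\Delta$ tends to zero uniformly over the nonrandom pairs satisfying this inequality.

**Step 3)** For a fixed regular pair, $\Delta$ is a $C/\sqrt{N_-}$-Lipschitz function of $\xi$, by (2) and (R2). By (3), $\Delta-E\Delta=o_P(1)$ uniformly on $\mathcal L^2$. Steps 1 and 2 now show that $\Delta=o_P(1)$ uniformly over regular pairs in $\Lambda_T$. Combining this with (1), (9) and (A3) gives
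$$\int\Delta(\lambda,\hat\lambda)\,\pi(d\lambda\mid d)\to0\quad\text{in probability}.\tag{10}$$
This implies the first assertion.

**Step 4)** For $\eta<\alpha/8$, let $\chi_\eta$ be a $1/\eta$-Lipschitz function with values in $[0,1]$. Choose it equal to one within distance $\eta$ of $\{\alpha/2,1-\alpha/2\}$ and zero beyond distance $2\eta$. The indicator that exactly one interval covers $\zeta_0(t)$ is at most
$$|U^{EB}(t)-U^{FB}(t)|/\eta+\chi_\eta(U^{EB}(t)).\tag{11}$$

Fix a regular $\lambda$, and let $S^{\le\tau}$ be the part of $S$ with eigenvalues at most $\tau$. Then $S_{ii}\le S^{\le\tau}_{ii}+(S^2)_{ii}/\tau$. By (R2) and (R3), the fraction of indices with $S_{ii}^{\le\tau}>S_{ii}/2$ is at most $2B^2\tau^a$. At every other index, the normal variable $u_i/\sqrt{A_{ii}}$ has variance $(S^2)_{ii}/(vS_{ii})\ge\tau/(2B)$. Therefore
$$E\,\frac1n\sum_i\chi_\eta(U_\lambda(t_i))\le2B^2\tau^a+C\eta/\sqrt\tau .$$
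The average is $C/(\eta\sqrt{N_-})$-Lipschitz in $\xi$. By (3), Step 1 and (A3),
$$\frac1n\sum_i\chi_\eta(U^{EB}(t_i))\le2B^2\tau^a+C\eta/\sqrt\tau+o_P(1).\tag{12}$$
Average (11), use (10) and (12) with $\tau=\eta$, and let $\eta\to0$. ∎

## Appendix E: Proof of Lemma 4

We use the sampling inequality of Arcangéli, López de Silanes and Torrens (2007, Theorem 4.1). For $m>p/2$ and a finite set $X\subset\Omega$ with sufficiently small fill distance $r_X$,
$$\|g\|_{L^2}^2\le C\Big(r_X^p\sum_{t\in X}g(t)^2+r_X^{2m}\|g\|_{W^m}^2\Big).$$
By (D), the design contains $\lceil nr^p/B\rceil$ disjoint subsets with one point in each cube. Average the inequality over them. Since (M) gives $r/h\to0$ uniformly,
$$\|g\|^2_{L^2}\le C\Big(\frac1n\sum_ig(t_i)^2+h^{2m}\|g\|^2_{W^m}\Big).$$
By (M), the RKHS norm of $k_\lambda$ satisfies $\|g\|_\lambda^2\asymp nh^{2m}\|g\|^2_{W^m}$. Hence
$$\mathcal E(g):=\|g\|_\lambda^2+\frac1v\sum_ig(t_i)^2\ge cn\big(\|g\|_{L^2}^2+h^{2m}\|g\|^2_{W^m}\big).$$

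The posterior variance of a linear combination $L$ of point values is $\sup_gL(g)^2/\mathcal E(g)$. The embedding $W^m\subset C^\gamma$, rescaled to cubes of side $h$, gives
$$|g(t)|+\frac{|g(t)-g(t')|}{(\|t-t'\|/h)^\gamma}\le Ch^{-p/2}\big(\|g\|_{L^2}+h^m\|g\|_{W^m}\big)\le C\varepsilon\,\mathcal E(g)^{1/2}.$$
This proves both upper bounds. A smooth bump of width $h$ with $g(t)=1$ has $\mathcal E(g)\le Cnh^p$ by (D), which proves the lower bound. Thus $S_{ii}\asymp\varepsilon^2$ and $N_\lambda\asymp h^{-p}\in[n^c,n^{1-c}]$, so (R1) and (R2) hold.

For (R3), let $\eta\in(0,1]$ and split $\Omega$ into cubes of side comparable to $\eta h$. Let $J$ project onto the vectors that are constant on each cube. Its rank is at most $C\eta^{-p}N_\lambda$. Comparing $\zeta(t_i)$ with the value at the center of its cube gives $\operatorname{tr}\{(I-J)S\}\le C\eta^{2\gamma}N_\lambda$.

By Ky Fan's principle, this also bounds the sum of all but the largest $\operatorname{rank}J$ eigenvalues of $S$. So the eigenvalues not exceeding $\tau$ sum to at most $C(\tau\eta^{-p}+\eta^{2\gamma})N_\lambda$. Take $\eta=\tau^{1/(p+2\gamma)}$. ∎

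## Appendix F: Proof of Theorem 2

Condition (D) holds with probability tending to one. By Lemma 4, (10) and (12) hold along every sequence of such designs, and hence unconditionally. It remains to replace design averages by integrals against $Q$.

Fix a small $\eta>0$. We construct a nonrandom family of $e^{o(n)}$ maps from $\Omega$ to normal laws. On the event that (D) holds and $\|\xi\|\le2\sqrt n$, each map $t\mapsto\Pi_{\lambda,t}$ will be within $C\eta$ of one of them in total variation, uniformly in $t$.

First specify the cell of $\lambda$, which determines $\mu_\lambda$ within $n^{-2}$, and specify $h$ within a factor of two. There are $e^{O(\log n)}$ choices.

Next, $g=\hat\zeta_\lambda-\mu_\lambda$ minimizes $\|y-\mu_\lambda-g\|^2/v+\|g\|_\lambda^2$. Comparison with zero gives $\|g\|_{W^m}\le Ch^{-m}$. The unit ball of $W^m$ has supremum-norm metric entropy at most $Cx^{-p/m}$ at radius $x$ (Birman and Solomjak, 1967). Approximating $g$ within $\eta\varepsilon$ therefore costs entropy at most
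$$C\big(h^{-m}/(\eta\varepsilon)\big)^{p/m}=C\eta^{-p/m}\,n\varepsilon^{2-p/m}=o(n),$$
because $p/m<2$ and $\varepsilon\le n^{-c}$.

Finally, Lemma 4 gives $|w_\lambda(t)-w_\lambda(t')|\le C\varepsilon(\|t-t'\|/h)^\gamma$. Approximating $w_\lambda$ within $\eta\varepsilon$ by step functions costs entropy $O(h^{-p})=o(n)$. Inequality (8) completes the construction.

Let $\Psi(t,\Pi,\Pi')\in[0,1]$ be nonrandom and uniformly Lipschitz in its last two arguments for total variation. Apply Hoeffding's inequality and a union bound over pairs in the family, and then let $\eta\to0$. This gives
$$\sup_{\lambda,\lambda'}\Big|\frac1n\sum_i\Psi(t_i,\Pi_{\lambda,t_i},\Pi_{\lambda',t_i})-\int\Psi(t,\Pi_{\lambda,t},\Pi_{\lambda',t})\,Q(dt)\Big|=o_P(1).\tag{13}$$
Both $|U_\lambda(t)-U_{\lambda'}(t)|$ and $\chi_\eta(U_\lambda(t))$ have this form. So (10) and (12) hold with $Q$ in place of the design average. Integrating (11) against $Q$ proves the theorem. ∎

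## Appendix G: Proof of Theorem 3

Here $h=n^{-1/(2m)}$ and $\varepsilon=h^\nu$. Fix $N=Ch^{-p}\asymp n\varepsilon^2$ with $N\ge\sup_\lambda N_\lambda$.

**Part (i).** We may assume $\beta\le\nu$. Put $e=\mu_\lambda-\zeta_0$. Extending $e$ and smoothing it at scale $h$ gives a function $g$ with $\|e-g\|_\infty\le Ch^\beta$ and $\|g\|_{W^m}\le Ch^{\beta-m}$. Therefore
$$\|b_\lambda\|^2\le B\,e^TP_\lambda e=B\min_g\{\|e-g\|^2/v+\|g\|_\lambda^2\}\le Cnh^{2\beta}.$$
Thus $E\|u_\lambda\|^2\le R^2:=Cnh^{2\beta}$, with $R^2\ge N$. The smoothness assumption gives
$$R/N\asymp h^{\beta-\nu+p/2}\le n^{-c}.$$

Take $\mathcal L$ from Appendix D, $T=\log^2n$ and $\varphi(x)=x$. Then $\rho^2=\|b-b'\|^2+\|A-A'\|_F^2$. Lemmas 1 and 2, together with (3), give uniformly over pairs in $\mathcal L\cap\Lambda_{2T}$
$$\|u-u'\|+\|A-A'\|_F=o_P(\sqrt N),\qquad\|P-P'\|_F=O_P(n^{1/4}\log^2n).$$
By (6), $|v-v'|=O_P(n^{-1/4}\log^2n+N/n)$.

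We have $\max_{\mathcal L}\|u_\lambda\|=O_P(R)$ by (3). Since $R\le C\sqrt n$,
$$R^2n^{-1/2}\le CR\le CNn^{-c},\qquad RN/n=o(\sqrt N).$$
Hence $|v-v'|\,\|u'\|=o_P(\sqrt N)$. As $\hat\zeta_\lambda-\zeta_0=vu_\lambda$, it follows that $\|\hat\zeta-\hat\zeta'\|=o_P(\sqrt N)$. As $w_\lambda(t_i)^2=v^2A_{ii}$, inequality (7) gives $\sum_i|w(t_i)^2-w'(t_i)^2|=o_P(N)$.

By (8), Lemma 4 and Step 1 of Appendix D, the design average of $\mathrm{TV}(\Pi_{\lambda,t_i},\Pi_{\lambda',t_i})$ is $o_P(1)$ uniformly on $\Lambda_T^2$. Now (1), (9) and convexity of total variation give $V_n\to0$. For new inputs, apply (13) with $\Psi=\mathrm{TV}$.

**Part (ii).** Take $\zeta_0=0$, $v=1$, $m_\delta=0$ and $k_\delta=k_\nu$. Let the computer model be known exactly, so that $\mu_\theta=f(\cdot,\theta)$ and no runs are needed. Give $\theta$ the uniform prior on $[0,2\pi]$. Then $S$ and $P=I-S$ do not depend on $\theta$.

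Split $\Omega$ into cubes of side $l=1/\lceil h^{-1}\log n\rceil$. On each cube place a rescaled copy $\psi_j$ of a fixed smooth bump, positive exactly on the interior of the cube. Divide the cubes into two nearly equal groups. Let $g_1$ and $g_2$ be the sums of the bumps in the two groups, with independent random signs.

By (D), $\|g_1\|^2\asymp\|g_2\|^2\asymp n$, and $g_1^Tg_2=0$. Averaging over the signs gives
$$E(g_1^TSg_1+g_2^TSg_2)=\sum_j\psi_j^TS\psi_j\le\max_j\|\psi_j\|^2\operatorname{tr}S\le Cn(l/h)^p=o(n).$$
Fix signs for which this bound holds. Orthonormalizing in the inner product $x^TPx'/n$ produces $G_1=c_1g_1$ and $G_2=c_2g_2+o(1)g_1$, with $c_1,c_2\asymp1$. Define
$$f(t,\theta)=l^\beta\{G_1(t)\cos\theta+G_2(t)\sin\theta\}.$$
These functions are bounded in $C^\beta$ and Lipschitz in $\theta$, so (M$_\beta$) holds.

Since $\mu_\theta^TP\mu_\theta$ is constant,
$$\ell(\theta)=\text{const}+\mu_\theta^TP\xi=\text{const}+\kappa\cos(\theta-\hat\theta),$$
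where $\kappa(\cos\hat\theta,\sin\hat\theta)=l^\beta(G_1^TP\xi,\,G_2^TP\xi)$. Because $0\preceq P-P^2\preceq S$, this normal vector has covariance $nl^{2\beta}\{I_2+o(1)\}$. Thus $\hat\theta$ has a bounded density, and $\kappa$ is of exact order $l^\beta\sqrt n\to\infty$ in probability. The posterior is von Mises, so under it $\sqrt\kappa(\theta-\hat\theta)$ is asymptotically standard normal, with angles taken modulo $2\pi$.

For nonrandom $\varrho_i\ge0$ and $\vartheta_i$,
$$\hat\zeta_\theta(t_i)=(S\xi)_i+(P\mu_\theta)_i=(S\xi)_i+l^\beta\varrho_i\cos(\theta-\vartheta_i).$$
Choose $i$ uniformly. By (D), the fraction of design points within $\eta l$ of a cube boundary is at most $C\eta+o(1)$. Also $\|PG_j-G_j\|^2\le G_j^TSG_j=o(n)$. Together these give $1/\varrho_i=O_P(1)$. The bounded density of $\hat\theta$ gives $1/|\sin(\hat\theta-\vartheta_i)|=O_P(1)$.

Put $\sigma_i=l^\beta\varrho_i|\sin(\hat\theta-\vartheta_i)|/\sqrt\kappa$. Then $\sigma_i/\varepsilon\to\infty$ in probability, because
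$$l^\beta n^{-1/2}\varepsilon^{-2}\asymp h^{\beta-\nu+p/2}(\log n)^{-\beta}\to\infty .$$
Consider $\{\zeta(t_i)-\hat\zeta_{\hat\theta}(t_i)\}/\sigma_i$. Since $w_\theta(t_i)\le C\varepsilon$, its empirical Bayes law converges weakly, in probability, to a point mass at zero. By Taylor expansion of the cosine, its fully Bayesian law converges in the same sense to $N(0,1)$. So the total variation distance tends to one, and the ratio of interval lengths diverges. ∎

## Appendix H: Proof of Corollary 1

Before truncation, $\tilde v$ has bias at most $Cn^{-1}\sum_i\|t_{i+1}-t_i\|^2$ and variance $O(1/n)$. Hence $\tilde v=1+O_P(n^{-1/2})$.

The bound $E\|u_\lambda\|^2\le R^2=Cnh^{2\min(\beta,\nu)}$ from Appendix G holds for every $\beta>0$. Here it gives $N\le R^2\le C\sqrt n$. By (3), (4) and Step 1 of Appendix D, both $\|u_\lambda\|^2$ and $\xi^Tu_\lambda$ are $O_P(\sqrt n)$ uniformly on $\Lambda$. Therefore, uniformly,
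$$2v^2\,\partial_v\ell=\|\xi-vu_\lambda\|^2-v(n-N_\lambda)=n(\tilde v-v)+O_P(\sqrt n).$$
Integrating from $\tilde v$ to $v$ gives
$$\ell(\theta,\phi,v)-\ell(\theta,\phi,\tilde v)\le-cn(v-\tilde v)^2+O_P(\sqrt n)\,|v-\tilde v|\le O_P(1),$$
uniformly in $(\theta,\phi,v)$. Maximizing over $(\theta,\phi)$ at $\tilde v$ thus loses only $O_P(1)$ in log-likelihood, which proves (1). ∎
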